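# On exact probabilistic certificates for all feasible solutions of optimization problems under uncertainty

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the largest probability of constraint violation over the feasible region of a scenario program with $M$ samples. Pantazis, Fele and Margellos certify this quantity through the number $F_M$ of samples that determine the region. Their level, and the sharpest support-based levels obtained since, are at least of order $F_M/M$. We first derive, under the same assumptions, a distribution-free certificate that counts the small sets of sampled constraints a single decision can violate. It can be combined with the Campi–Garatti certificate with no loss of confidence, so the resulting level is never larger than theirs. For affine constraints it is logarithmic in a count obtained by linear programming, with the optimal leading constant. We then consider scalar constraints that are affine in a log-concave uncertainty. Under a condition on the deterministic constraint set, we prove that the certificate and the true worst-case violation probability both equal $(\ln F_M+O(\ln\ln F_M))/M$. The certificate is therefore exact to first order for each such distribution, without using any knowledge of it.

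## 1. Introduction

### 1.1. Background

The decision implemented in a multi-agent system is often feasible but not optimal, for instance because an iteration is stopped early or the agents settle at an equilibrium. The classical scenario approach [2, 3] certifies only the optimizer. Building on [4], Pantazis, Fele and Margellos [1, Theorem 2] certify the whole sampled region $C_M$. If $\mathbb V(C_M)$ is the supremum of the violation probability over $C_M$, they prove
$$
\mathbb P^M\{\mathbb V(C_M)>\epsilon_{F_M}\}\le\beta
\quad\text{whenever}\quad
\epsilon_M=1,\qquad \sum_{k=0}^{M-1}\binom Mk(1-\epsilon_k)^{M-k}=\beta. \tag{1}
$$
The results of Campi and Garatti [5] allow these levels to be replaced by the solutions of
$$
\binom Mk(1-\epsilon_k)^{M-k}=\frac{\beta}{M}\sum_{m=k}^{M-1}\binom mk(1-\epsilon_k)^{m-k}, \tag{2}
$$
which removes a logarithmic factor. Paccagnan and Tirlea [6] showed that (2) is tight for general preferent compressions. Calafiore [7] found the exact worst-case failure probability of every nondecreasing curve over the class of ordered decision rules.

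Learning theory offers a second route. A known Vapnik–Chervonenkis (VC) dimension gives *a priori* bounds for all feasible points [8]. Data-dependent versions use the empirical VC dimension [9], localized shatter coefficients [10], or the support sizes of all initial segments of the sample [11]. These are the closest precedents of our certificate. They can give the right order of magnitude, but they lose multiplicative constants.

### 1.2. Challenges and main contributions

The levels (1) and (2) bound the probability that a new constraint cuts off *some* point of $C_M$. A *single* point may be exposed to a far smaller risk. The challenge is to certify the actual value of $\mathbb V(C_M)$ while remaining valid for every distribution. Our contributions are the following.

1. We prove a moment inequality that yields an explicit certificate $\hat\epsilon$ under the assumptions of [1] (Theorem 1). Its minimum with (2) can be taken without lowering the confidence (Proposition 1).
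2. For affine constraints on an $n$-dimensional aggregate, $M\hat\epsilon$ is at most about $\lfloor n/2\rfloor$ times the logarithm of a facet count (Corollary 1). The number of agents does not enter, and the constant is optimal (Proposition 2).
3. Our main result is that, for log-concave uncertainty, $M\hat\epsilon$, $M\mathbb V(C_M)$ and $\ln F_M$ agree to first order (Theorem 2). No valid certificate can improve the leading term, even one that knows the distribution.

| Result | Nature | Class of problems | Level for fixed $\beta$ and large $F_M$ |
|---|---|---|---|
| Thm. 2 of [1] | *a posteriori* | convex | order $F_M\ln(eM/F_M)/M$ |
| [5], [7] | *a posteriori* | convex | at least about $F_M/M$ |
| [8] | *a priori* | VC dimension $v$ | $O(v\ln M/M)$ |
| [11] | *a posteriori* | VC dimension $v$ | $O(v\ln(\max_{m\le M}F_m)/M)$ |
| **Thm. 1, Prop. 1** | *a posteriori* | convex | **never above (2)** |
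| **Thm. 2** | same certificate | log-concave | **$(1+o(1))\,\mathbb V(C_M)\sim\ln F_M/M$** |

*Table 1. Certificates for the entire feasible region.*

The proof of Theorem 1 combines the ghost sample of [12] with moment counting in the style of [3, 13]. Lemma 1 is in the spirit of the cap coverings of Bárány and Larman [14], which Pafis [15] extended to log-concave measures. Extremal caps and facets of random polytopes have been studied for particular distributions, for example in [16, 17].

Section 2 constructs the certificate, Section 3 proves its exactness, Section 4 evaluates it on an example, and Section 5 concludes.

### 1.3. Notation

The samples $\theta_1,\dots,\theta_M\in\Theta$ are i.i.d. with unknown law $\mathbb P$. As is customary, measurability is taken for granted. We write $\Phi(j,v)=\sum_{l=0}^{v}\binom jl\le(j+1)^v$.

A family of sets *shatters* $A$ if every subset of $A$ is the intersection of $A$ with a member. Its VC dimension is the largest size of a shattered set. By Sauer's lemma, a family of VC dimension at most $v$ has at most $\Phi(j,v)$ distinct intersections with a set of size $j$.

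## 2. Optimization programs with uncertain constraints

### 2.1. The convex case

Consider the minimization of an arbitrary cost over $C_M=X\cap\bigcap_{m=1}^M X_{\theta_m}$. We keep the assumption of [1].

**Assumption 1.** The set $X\subset\mathbb R^d$ is non-empty, compact and convex. For each $\theta$, $X_\theta=\{x:u(x,\theta)\le0\}$ with $u(\cdot,\theta):\mathbb R^d\to\mathbb R^q$ convex. For every multi-sample, $C_M$ has non-empty interior.

Let
$$
V(x)=\mathbb P\{\theta:x\notin X_\theta\},\qquad \mathbb V(C_M)=\sup_{x\in C_M}V(x).
$$
A *support subsample* is a subsample whose feasible region is $C_M$, and $F_M$ is the smallest size of one.

**Definition 1.** The *pattern* of $x\in X$ is $I(x)=\{m:x\notin X_{\theta_m}\}$. Let $N_i$ be the number of distinct patterns of size $i$, and let $v_j$ be the VC dimension of the family of patterns of size at most $j$. For $j\ge1$ and $\beta\in(0,1)$, set
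$$
\Lambda_j=(v_j+1)(v_j+2)\sum_{i=0}^{j}N_i\min\Big\{\binom ji,\Phi(j,v_j)\Big\},
\qquad
\hat\epsilon(\beta)=\inf_{j\ge1}\left(\frac{j(j+1)\Lambda_j}{\beta\binom{M+j}{j}}\right)^{1/j}.
$$

These quantities depend only on the observed constraints. We have $N_0=1$, and $N_1$ counts the samples whose removal enlarges $C_M$. A subsample is a support subsample exactly when it meets every non-empty pattern.

**Theorem 1.** *Under Assumption 1, for every $\mathbb P$, $M$ and $j\ge1$,*
$$
\mathbb E\left[\frac{\mathbb V(C_M)^j}{\Lambda_j}\right]\le\binom{M+j}{j}^{-1}. \tag{3}
$$
*Consequently, $\mathbb P^M\{\mathbb V(C_M)>\hat\epsilon(\beta)\}\le\beta$. Moreover, on every multi-sample,*
$$
(j+1)^3\Lambda_j\le\beta e^j\quad\Longrightarrow\quad\hat\epsilon(\beta)\le j/M. \tag{4}
$$

*Proof.* Draw $M+j$ samples, and let $\mathcal J$ be the family of their patterns of size exactly $j$. For an index set $J$ of size $j$, a superscript $J$ marks a quantity computed from the $M$ samples outside $J$. The patterns of those samples are the sets $I(x)\setminus J$. We claim that, for every realization,
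$$
\sum_{J\in\mathcal J}\frac1{\Lambda_j^J}\le1. \tag{5}
$$

Let $\mathcal J_v=\{J\in\mathcal J:v_j^J=v\}$, and suppose that $\mathcal J_v$ shatters $A$. Then some $J\in\mathcal J_v$ is disjoint from $A$. The sets $J'\setminus J$, with $J'\in\mathcal J_v$, still shatter $A$, and they are patterns of size at most $j$ of the samples outside $J$. Hence $|A|\le v_j^J=v$, so $\mathcal J_v$ has VC dimension at most $v$.

Now fix any $J\in\mathcal J_v$. Each $J'\in\mathcal J_v$ is determined by $J'\setminus J$ and $J'\cap J$. There are at most $N_i^J$ choices of $J'\setminus J$ of size $i$. The set $J'\cap J$ then has size $j-i$, so there are at most $\binom ji$ choices for it, and at most $\Phi(j,v)$ by Sauer's lemma. Thus
$$
\Lambda_j^J\ge(v+1)(v+2)\,|\mathcal J_v|.
$$
The sum in (5) is therefore at most $\sum_{v\ge0}1/((v+1)(v+2))=1$.

Next fix an index set $J$ of size $j$ and condition on the samples outside it. Each $x\in C_M^J$ violates all the samples in $J$ with probability $V(x)^j$, in which case $J\in\mathcal J$. The conditional probability of $J\in\mathcal J$ is thus at least $\mathbb V(C_M^J)^j$. Taking expectations in (5) and summing over the $\binom{M+j}{j}$ sets $J$ gives (3).

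By (3) and Markov's inequality, $\mathbb V(C_M)$ exceeds the $j$-th term of the infimum with probability at most $\beta/(j(j+1))$. These probabilities sum to $\beta$.

Finally, (4) follows from $\binom{M+j}{j}\ge M^j/j!$, $j!\le e\sqrt j\,(j/e)^j$ and $ej^{3/2}\le(j+1)^2$. ∎

The constraint family need not have finite VC dimension. One may also choose $j$ after seeing the data and replace $\Lambda_j$ by any upper bound.

When $F_M$ is small, (2) may give a lower level than $\hat\epsilon$. We now show that the smaller of the two can be reported with no loss of confidence.

Let $M\ge2$, and let $\xi_{(1)}<\dots<\xi_{(M)}$ be the order statistics of $M$ independent uniform points in $(0,1)$. For a curve $0<\epsilon_0\le\dots\le\epsilon_{M-1}<\epsilon_M=1$, put
$$
\Gamma(\epsilon)=\Pr\{\xi_{(k+1)}>\epsilon_k\text{ for some }k<M\},
\qquad W(C)=\mathbb P\{\theta:C\not\subseteq X_\theta\}.
$$
A decision rule is *ordered* if the subsamples can be ranked so that adding samples never lowers the rank, and preserves it exactly when the current decision accepts all of them. The rule returning $C_M$, which accepts $\theta$ when $C_M\subseteq X_\theta$, is ordered: rank the regions by a total order extending reverse inclusion. For this rule, [7, Theorem 1] states that
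$$
\mathbb P^M\{W(C_M)>\epsilon_{F_M}\}\le\Gamma(\epsilon). \tag{6}
$$
The curve (2) has $\Gamma(\epsilon)=\beta$ [7, Section 3.2]. Nondecreasing curves satisfying (1) have $\Gamma(\epsilon)\le\beta$ by a union bound.

**Proposition 1.** *Let $\Gamma(\epsilon)\le\beta$ and $\epsilon_0<\epsilon_1$. Let $\epsilon'$ be the curve obtained by raising $\epsilon_0$ to $\epsilon_1$, and set*
$$
\beta^*=\beta-\max\{(1-\epsilon_0)^M,\Gamma(\epsilon')\}.
$$
*Then $\beta^*>0$ and, under Assumption 1,*
$$
\mathbb P^M\big\{\mathbb V(C_M)>\min\{\epsilon_{F_M},\hat\epsilon(\beta^*)\}\big\}\le\beta. \tag{7}
$$
*For the curve (2) and fixed $\beta$, $\beta^*$ stays bounded away from zero as $M\to\infty$.*

*Proof.* Let $E=\{W(C_M)>\epsilon_{F_M}\}$. We have $\mathbb V(C_M)\le W(C_M)\le W(X)$, and $F_M=0$ exactly when $C_M=X$.

If $W(X)\le\epsilon_1$, then $E$ requires $F_M=0$ and $W(X)>\epsilon_0$, so it has probability at most $(1-\epsilon_0)^M$. If $W(X)>\epsilon_1$, then $E$ is unchanged when $\epsilon$ is replaced by $\epsilon'$, so (6) bounds its probability by $\Gamma(\epsilon')$. In both cases $\mathbb P^M(E)\le\beta-\beta^*$. Theorem 1 then gives (7), provided $\beta^*>0$.

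To bound $\beta^*$ from below, first note that
$$
\Gamma(\epsilon)-(1-\epsilon_0)^M\ge\Pr\{\xi_{(1)}\le\epsilon_0,\ \xi_{(2)}>\epsilon_1\}=M\epsilon_0(1-\epsilon_1)^{M-1}.
$$
Next, let $A$ be the event that $\xi_{(k+1)}\le\epsilon_k$ for all $1\le k<M$, and let $\nu$ be the number of points in $(0,\epsilon_1]$. The event $A$ has probability at least $1-\beta$ and does not depend on where these $\nu$ points lie in that interval. Markov's inequality for $\nu$ gives
$$
\Gamma(\epsilon)-\Gamma(\epsilon')=\mathbb E\Big[\mathbf 1_A\Big(1-\frac{\epsilon_0}{\epsilon_1}\Big)^{\nu}\Big]\ge\frac{1-\beta}{2}\Big(1-\frac{\epsilon_0}{\epsilon_1}\Big)^{2M\epsilon_1/(1-\beta)}.
$$
Both lower bounds are positive.

For the curve (2) and fixed $k$, passing to the limit in the Riemann sum shows that $M\epsilon_k$ tends to the root $\gamma_k$ of $\beta\int_0^1y^ke^{\gamma(1-y)}dy=1$. Since $0<\gamma_0<\gamma_1<\infty$, both lower bounds have positive limits. ∎

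The level in (7) is thus never above (2). It also inherits the asymptotic bounds proved below for $\hat\epsilon$, with different additive constants.

### 2.2. The polytopic case

**Assumption 2.** Assumption 1 holds, $X$ is a polytope, and $u(x,\theta)=a^T\sigma(x)-b$, where $\theta=(a,b)$ and $\sigma:\mathbb R^d\to\mathbb R^n$ is linear.

The identity map gives the polytopic setting of [1]. The map $\sigma(x)=\sum_i x_i$ gives constraints on the aggregate decision of any number of agents.

Take a support subsample $T_1$ and delete it. Take a support subsample $T_2$ of the remaining samples, and continue in this way. Each layer can be found by removing redundant constraints with linear programs. Let $G_j=|T_1|+\dots+|T_j|$.

**Corollary 1.** *Under Assumption 2, $\Lambda_j\le(n+1)(n+2)\Phi(j,n)\Phi(G_j,n)$. Moreover, there is a constant $c_n$ such that $\hat\epsilon(\beta)\le j/M$ whenever*
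$$
j\ge\lfloor n/2\rfloor\ln(G_j+1)+(2n+3)\ln(j+1)+\ln(c_n/\beta). \tag{8}
$$

*Proof.* If $x$ violates a sample outside the first $j$ layers, it is infeasible at each of the $j$ stages, so it also violates a sample in every layer. Patterns of size at most $j$ are therefore contained in $T_1\cup\dots\cup T_j$.

Fix an interior point $x_0$ of $C_M$. Constraints that are constant in $x$ are never violated, and all others hold strictly at $x_0$. For the latter, put $z_m=a_m/(b_m-a_m^T\sigma(x_0))$. Then $m\in I(x)$ exactly when $z_m^T\sigma(x-x_0)>1$. The sets $\{z:z^Ty>1\}$, $y\in\mathbb R^n$, have VC dimension $n$. Hence $v_j\le n$, and Sauer's lemma gives the first claim.

By the Clarkson–Shor bound [13], halfspaces cut $O_n\big((G+1)^{\lfloor n/2\rfloor}j^{\lceil n/2\rceil}\big)$ subsets of size at most $j$ from $G$ points in $\mathbb R^n$. General position is not needed, since these subsets survive small perturbations. Thus $\Lambda_j\le c_n(G_j+1)^{\lfloor n/2\rfloor}(j+1)^{2n}$, and (4) applies. ∎

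Since $G_j\le M$, for fixed $n$ and $\beta$ we have $M\hat\epsilon\le\lfloor n/2\rfloor\ln M+O(\ln\ln M)$ on every multi-sample. By contrast, (1) and (2) may return the level one. The constant $\lfloor n/2\rfloor$ is optimal at every growth rate of the facet count.

**Proposition 2.** *Fix $n\ge2$ and $\beta$, and let $k=k(M)\le M$ tend to infinity. There are problems satisfying Assumption 2 for which $F_M/k\to1$ in probability and, with probability tending to one,*
$$
M\,\mathbb V(C_M)\ge\lfloor n/2\rfloor(\ln k-2\ln\ln k),
\qquad
M\hat\epsilon(\beta)\le\lfloor n/2\rfloor\ln k+O(\ln\ln k).
$$

*Proof.* Let $r=\lfloor n/2\rfloor$ and $X=[-2,2]^n$. With probability $1-k/M$ the constraint is vacuous. Otherwise it is
$$
x_{2i-1}\cos\phi+x_{2i}\sin\phi\le1,
$$
with $i\in\{1,\dots,r\}$ and $\phi\in[0,2\pi)$ independent and uniform. Almost surely every non-vacuous sample gives its own facet, so $F_M/k\to1$. We may take $G_j=F_M$ for all $j$, and (8) gives the upper bound.

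Put $\tau=\ln k-2\ln\ln k$. On each of the $r$ circles, choose $\lfloor k/(r\tau)\rfloor$ disjoint arcs of probability $\tau/M$. The expected number of them that contain no sample is asymptotic to $(\ln k)/r$. The events that these arcs are empty are pairwise negatively correlated. By Chebyshev's inequality, every circle has an empty arc with probability tending to one.

In each coordinate pair, take the intersection of the tangents at the ends of an empty arc. For large $k$ this defines a point of $C_M$ with $V(x)=r\tau/M$. ∎

## 3. Optimization programs with log-concave uncertainty

### 3.1. Setting

Proposition 2 concerns specially chosen distributions. We now show that $\hat\epsilon$ is exact for each distribution in a broad class. The next assumption is needed for exactness only, not for validity.

**Assumption 3.** Assumption 1 holds, and:

1. $q=1$, $\Theta\subseteq\mathbb R^p$, and for each $x\in X$ the function $u(x,\cdot)$ is affine and not identically zero.
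2. $\mathbb P$ has a density $f$ with $f_0/K\le f\le Kf_0$, for some log-concave density $f_0$ and some $K\ge1$.
3. There is $\bar v>0$ such that every $x\in X$ lies on a segment $[y,z]\subseteq X$ with $y\in\bigcap_{\theta\in\Theta}X_\theta$ and $V(z)\ge\bar v$.

Condition 2 covers Gaussians, their truncations to convex sets, and all densities bounded above and below on a convex body. Condition 3 says that $X$ leaves room for decisions of non-negligible risk. It holds, for example, if $u=\theta^Tx-1$, the origin is interior to the support of $\mathbb P$, and $X$ is a large ball about the origin.

In this section $c,c_1,c_2,\dots$ depend only on $p$ and $K$, and $c\ge1$ may change between occurrences. We use three known facts.

- **(F1)** There is $\kappa=\kappa(p)\in(0,1)$ such that every log-concave density $g$ with zero mean and identity covariance satisfies $g(z)\le\kappa^{-1}e^{-\kappa|z|}$ everywhere, and $g(z)\ge\kappa$ for $|z|\le\kappa$ [18, 19].
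- **(F2)** Marginals of log-concave densities are log-concave. A univariate log-concave density with standard deviation $\lambda$ is at most $1/\lambda$ [18].
- **(F3)** Halfspaces of $\mathbb R^p$ have VC dimension $p+1$. Under any probability measure, at most $(c/\gamma)^{p+1}$ of them can have pairwise symmetric differences of probability at least $\gamma\in(0,1]$ [20].

**Lemma 1.** *Let Assumption 3.2 hold, let $H$ be convex with $\mathbb P(H)=\alpha>0$, and let $0<\delta\le1/2$.*

*(i) Some set $U$ with $\mathbb P(U)\le c\delta^{-4p}\alpha$ contains every convex $H'$ with $\mathbb P(H')=\alpha$ and $\mathbb P(H\cap H')\ge\delta\alpha$.*

*(ii) There is a set $D$ with $\mathbb P(H\setminus D)\le c\sqrt\delta\,\alpha$ such that every halfspace $H'$ meeting $D$ satisfies $\mathbb P(H\cap H')\ge\delta^{p+1}\alpha/c$.*

*Proof.* Let $g$ be $f_0$ conditioned on $H$. It is log-concave and within a factor $K^2$ of $f\mathbf 1_H/\alpha$. Both statements are affine invariant, so assume that $g$ has zero mean and identity covariance.

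(i) Let $g'$ be $f_0$ conditioned on $H'$, with mean $\mu$. Then $\int\min(g,g')\ge\delta':=\delta/K^2$. Put $r=2/\sqrt{\delta'}$ and $\rho=4r/\delta'$. For a unit vector $w$, let $\lambda$ be the standard deviation of $w^T\theta$ under $g'$, and let
$$
A=[-r,r]\cap[w^T\mu-r\lambda,\ w^T\mu+r\lambda].
$$
By Chebyshev's inequality for $g$ and for $g'$, the function $\min(g,g')$ has mass at least $\delta'/2$ on $\{w^T\theta\in A\}$. Hence $A$ is non-empty and, by (F2),
$$
\tfrac12\delta'\max(1,\lambda)\le\operatorname{length}(A)\le2r\min(1,\lambda).
$$
It follows that $1/\rho\le\lambda\le\rho$ and $|w^T\mu|\le2r\rho$ for every $w$. Applying (F1) to the standardized version of $g'$ gives
$$
g'(z)\le h(z):=\kappa^{-1}\rho^p\exp\big(-\kappa(|z|-2r\rho)_+/\rho\big).
$$
The function $h$ does not depend on $H'$, and $\int h\le c\rho^p(r\rho)^p\le c\delta^{-4p}$. The set $U=\{f\le K^2\alpha h\}$ contains $H'$, and $\mathbb P(U)\le K^2\alpha\int h$.

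(ii) Let $D=\{(1-\delta)\theta:g(\theta)\ge\delta\}$. For $z=(1-\delta)\theta\in D$ and $|w|\le\kappa$, log-concavity and (F1) give
$$
g(z+\delta w)\ge g(\theta)^{1-\delta}\kappa^\delta\ge\kappa\delta.
$$
A halfspace containing $z$ contains half of the ball of radius $\kappa\delta$ about $z$, so its $g$-mass is at least $\delta^{p+1}/c$.

Taking $w=0$ and using $g\le1/\kappa$ gives $g(z)\ge\kappa^{2\delta}g(\theta)$. Also $\int_{\{g<\delta\}}g\le\sqrt\delta\int\sqrt g\le c\sqrt\delta$. Therefore
$$
\int_Dg\ge(1-\delta)^p\kappa^{2\delta}\int_{\{g\ge\delta\}}g\ge1-c\sqrt\delta.
$$
Passing from $g$ to $f\mathbf 1_H/\alpha$ changes both estimates by a factor of at most $K^2$. ∎

### 3.2. Exact guarantees for the entire feasible region

**Theorem 2.** *Let Assumption 3 hold, fix $\beta,\eta\in(0,1)$, and write $\ell=\ln(1+F_M)$. There are constants $c=c(p,K)$, $c'=c'(p,K,\beta,\eta)$ and $M_0=M_0(p,K,\beta,\eta,\bar v)$ such that, for $M\ge M_0$, with probability at least $1-\beta-\eta$,*
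$$
\ell-c\ln(1+\ell)-c'\ \le\ M\,\mathbb V(C_M)\ \le\ M\hat\epsilon(\beta)\ \le\ \ell+c\ln(1+\ell)+c'. \tag{9}
$$

*Proof.* We find a deterministic number $s$ that is close to all three of $\ell$, $M\mathbb V(C_M)$ and $M\hat\epsilon$. Throughout, $s_0$ is an integer that is large in terms of $p,K,\beta,\eta$, and $M$ is large in terms of these and $\bar v$.

*Step 1: choice of the scale.* Let $H_x=\{\theta\in\Theta:u(x,\theta)>0\}$. This is the trace on $\Theta$ of a possibly degenerate halfspace, and $V(x)=\mathbb P(H_x)$. The function $V$ is continuous on $X$, because $u(\cdot,\theta)$ is continuous and $\mathbb P\{u(x,\theta)=0\}=0$. By convexity of $u(\cdot,\theta)$, the sets $H_x$ increase along each segment in Assumption 3.3. The intermediate value theorem gives the following resizing property.

**(R)** For $x\in X$ and $0\le\alpha\le\bar v$, there is $x'\in X$ with $V(x')=\alpha$, such that $H_x\subseteq H_{x'}$ if $V(x)\le\alpha$, and $H_{x'}\subseteq H_x$ otherwise.

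For an integer $s\ge2$, put $\alpha_s=s^3/M$. Call a subset of $X$ *$s$-separated* if all its points have $V=\alpha_s$ and any two of them satisfy
$$
\mathbb P(H_x\cap H_y)\le\frac1{sM}.
$$
Such pairs have $\mathbb P(H_x\triangle H_y)\ge\alpha_s\ge1/M$. By (F3), the largest size $m_s$ of an $s$-separated set is at most $(cM)^{p+1}$.

From now on, $s$ is the least integer $s\ge s_0$ with $m_s\le e^s$. Then $s=O(\ln M)$, so $\alpha_s<\bar v$.

*Step 2: upper bounds on $\hat\epsilon$ and $F_M$.* Take a largest $s$-separated set. By maximality, if $V(x)=\alpha_s$, then $\mathbb P(H_x\cap H_y)\ge s^{-4}\alpha_s$ for some member $y$. Lemma 1(i) and (R) therefore give sets $U_1,\dots,U_{m_s}$, with $M\mathbb P(U_i)\le cs^{16p+3}$, such that every $H_x$ with $V(x)\le\alpha_s$ lies in one of them.

Let $T$ index the samples in $\bigcup_iU_i$. Let $R$ be the number of distinct patterns of points with $V(x)\le\alpha_s$. If $U_i$ contains $\nu_i$ samples, Sauer's lemma gives $R\le\sum_i\Phi(\nu_i,p+1)$. Since $\mathbb E\binom{\nu_i}{l}\le(M\mathbb P(U_i))^l$,
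$$
\mathbb E\,[R+|T|]\le e^ss^{c_1}. \tag{10}
$$

Fix $2s$ disjoint blocks of $\lfloor M/(2s)\rfloor$ indices. For a block $B$, let $\pi$ be the probability that some $x$ with $V(x)=\alpha_s$ satisfies all the samples in $B$. Given $J\subseteq B$, condition on the samples in $B\setminus J$, as in the proof of Theorem 1. This shows that, with probability at least $\pi\alpha_s^{|J|}$, some $x$ with $V(x)=\alpha_s$ has $I(x)\cap B=J$. Summing over $J$,
$$
\pi e^{s^2/8}\le\pi(1+\alpha_s)^{|B|}\le\mathbb ER\le e^ss^{c_1}.
$$
Hence $2s\pi\le1/s$. By a union bound over the blocks, (R), and Markov's inequality in (10), both of the following hold with probability at least $1-2/s$:

- every $x$ with $V(x)\ge\alpha_s$ violates at least $2s$ samples indexed by $T$;
- $R+|T|\le e^ss^{c_1+1}$.

On this event $T$ meets every non-empty pattern, so $1+F_M\le R+|T|$. Also, every pattern of size less than $2s$ is counted by $R$.

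Take $j=\lceil s+(c_1+p+6)\ln s\rceil$, which is less than $2s$. Since $v_j\le p+1$,
$$
(j+1)^3\Lambda_j\le(p+2)(p+3)(2s)^{p+4}e^ss^{c_1+1}\le\beta e^j.
$$
By (4), with probability at least $1-2/s$,
$$
\max\{M\hat\epsilon(\beta),\ \ell\}\le s+c_2\ln s. \tag{11}
$$

*Step 3: lower bound on $\mathbb V(C_M)$.* Suppose that $s>s_0$, and put $t=s-1$. By minimality of $s$, there is a $t$-separated set $x_1,\dots,x_m$ with $m>e^t$. Write $H_i=H_{x_i}$ and $\tau=t-\ln t$. By (R), choose $x_i'$ with $V(x_i')=\tau/M$ and $H_{x_i'}\subseteq H_i$.

Each $x_i'$ belongs to $C_M$ with probability $\pi_0=(1-\tau/M)^M\ge e^{-\tau}/2$. Any two belong to $C_M$ together with probability at most
$$
\Big(1-\frac{2\tau}{M}+\frac1{tM}\Big)^M\le\pi_0^2\,e^{2/t}.
$$
The number $Z$ of these points in $C_M$ therefore satisfies $\mathbb EZ\ge t/2$ and
$$
\mathbb P^M\{Z=0\}\le\frac{\operatorname{Var}Z}{(\mathbb EZ)^2}\le\frac2t+e^{2/t}-1\le\frac6t.
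$$
Thus $M\mathbb V(C_M)\ge t-\ln t$ with probability at least $1-6/t$.

*Step 4: lower bound on $F_M$.* Still assuming $s>s_0$, apply Lemma 1(ii) to each $H_i$ with $\delta=t^{-10}$. This gives sets $D_i$ with $M\mathbb P(H_i\setminus D_i)\le ct^{-2}$.

Call $i$ *good* if $H_i$ contains a sample and $H_i\setminus D_i$ contains none. An index fails to be good with probability at most $e^{-t^3}+ct^{-2}\le1/t$. By Markov's inequality, at least $m/2$ indices are good with probability at least $1-2/t$.

Fix $\theta\in D_i$. Every $H_{i'}$ containing $\theta$ satisfies $\mathbb P(H_i\cap H_{i'})\ge t^{-10(p+1)}\alpha_t/c$. By Lemma 1(i), all these sets lie in one set $U$ with $\mathbb P(U)\le t^{c_3}\alpha_t$. Their pairwise symmetric differences have probability at least $\alpha_t$. Applying (F3) to $\mathbb P(\cdot\mid U)$ shows that there are at most $t^{c_4}$ of them.

For each good $i$, the point $x_i$ is infeasible, so any support subsample contains a sample in $H_i$. That sample lies in $D_i$, and hence in at most $t^{c_4}$ of the sets $H_{i'}$. Therefore $F_M\ge e^t/(2t^{c_4})$.

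Together with Step 3, this shows that, with probability at least $1-8/t$,
$$
\min\{M\mathbb V(C_M),\ \ell\}\ge s-c_5\ln s. \tag{12}
$$

*Step 5: conclusion.* Take $s_0\ge10/\eta$, and intersect the events above with $\{\mathbb V(C_M)\le\hat\epsilon(\beta)\}$. By Theorem 1, the intersection has probability at least $1-\beta-\eta$.

If $s=s_0$, then (11) places all three quantities in $[0,2s_0]$. If $s>s_0$, then (11) and (12) place them in $[s-c_5\ln s,\ s+c_2\ln s]$, and in particular $s\le2\ell$. Either case gives (9). ∎

The constants in (9) do not depend on $d$, and hence not on the number of agents. Whenever $F_M\to\infty$ in probability, the ratio $\hat\epsilon/\mathbb V(C_M)$ is $1+o(1)$ with the stated confidence. The support-based levels exceed the true value by a factor of order at least $F_M/\ln F_M$.

For example, take $u=\theta^Tx-1$ with $\theta$ standard Gaussian in $\mathbb R^d$, $d\ge2$, and let $X$ be a ball about the origin. With probability tending to one, $F_M$ is the number of vertices of the convex hull of the samples and has order $(\ln M)^{(d-1)/2}$ [21]. The level (2) then has order $(\ln M)^{(d-1)/2}/M$, while the leading term of both $\hat\epsilon$ and $\mathbb V(C_M)$ is
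$$
\frac{d-1}{2}\,\frac{\ln\ln M}{M}.
$$

The number $\ln F_M/M$ is not itself a distribution-free certificate: in Proposition 2 the true value is $\lfloor n/2\rfloor$ times as large. The pattern counts distinguish the two situations from the data, and the same $\hat\epsilon$ is exact to first order in both.

## 4. Numerical example

We evaluate the bounds in closed form on one multi-sample. Let $\sigma(x)\in\mathbb R^2$ be the aggregate active and reactive power of an electric vehicle fleet of any size. Assume that $\sigma(X)$ contains the disc of radius 2 about the origin, and take $M=10^4$ and $\beta=10^{-6}$.

Suppose that 500 scenarios impose network limits $\sigma_1\cos\phi+\sigma_2\sin\phi\le1$ with distinct angles, and that every open arc of length $2\pi/3$ contains at least 45 of these angles. The remaining scenarios are arbitrary convex constraints that hold whenever $|\sigma(x)|\le2$. Then $F_M=500$.

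A point with $|\sigma(x)|>2$ violates at least 45 limits. Patterns of size at most 44 are therefore runs of consecutive angles. Hence $N_i\le500$ for $i\le44$, and $v_{44}\le2$ as in Corollary 1. This gives
$$
\Lambda_{44}\le12\,(1+44\cdot500)\,\Phi(44,2)<2.7\cdot10^8.
$$

| Certificate | Violation level |
|---|---|
| Any curve satisfying (1) | above $0.18$ |
| Any curve with $\Gamma(\epsilon)\le\beta$, including (2) | above $0.05$ |
| Theorem 1 with $j=44$ | below $0.0044$ |

The first row follows from $\binom{M}{500}(1-\epsilon_{500})^{9500}\le\beta$. The second follows because a binomial variable with parameters $10^4$ and $0.05$ has median 500.

## 5. Concluding remarks

Counting small violation patterns gives a certificate for all feasible solutions under the assumptions of [1]. In the form (7), it is never worse than the Campi–Garatti level. Under Assumption 3 it replaces $F_M$ by $\ln F_M$ and matches the true violation probability to first order.

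The gain arises when the number of support samples is large compared with the dimension. We claim none for box constraints, where the two are comparable. Theorem 2 is also limited to scalar constraints and a fixed uncertainty dimension. Exactness for vector-valued constraints, and for uncertainty whose dimension grows with the number of agents, is not settled here.

## References

[1] G. Pantazis, F. Fele, K. Margellos, On the probabilistic feasibility of solutions in multi-agent optimization problems under uncertainty, arXiv:2009.02706.

[2] G. C. Calafiore, M. C. Campi, The scenario approach to robust control design, *IEEE Trans. Automat. Control* 51 (2006).

[3] M. C. Campi, S. Garatti, The exact feasibility of randomized solutions of uncertain convex programs, *SIAM J. Optim.* 19 (2008).

[4] M. C. Campi, S. Garatti, F. A. Ramponi, A general scenario theory for nonconvex optimization and decision making, *IEEE Trans. Automat. Control* 63 (2018).

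[5] M. C. Campi, S. Garatti, Compression, generalization and learning, *J. Mach. Learn. Res.* 24 (2023).

[6] D. Paccagnan, M. Tirlea, Preferent compression bounds are tight, arXiv:2609.36030.

[7] G. C. Calafiore, Foundations and limits of risk guarantees for scenario decisions, arXiv:2612.34351.

[8] T. Alamo, R. Tempo, E. F. Camacho, Randomized strategies for probabilistic solutions of uncertain feasibility and optimization problems, *IEEE Trans. Automat. Control* 54 (2009).

[9] J. Shawe-Taylor, P. L. Bartlett, R. C. Williamson, M. Anthony, Structural risk minimization over data-dependent hierarchies, *IEEE Trans. Inform. Theory* 44 (1998).

[10] G. Lugosi, M. Wegkamp, Complexity regularization via localized random penalties, *Ann. Statist.* 32 (2004).

[11] S. Hanneke, Refined error bounds for several learning algorithms, *J. Mach. Learn. Res.* 17 (2016).

[12] V. N. Vapnik, A. Ya. Chervonenkis, On the uniform convergence of relative frequencies of events to their probabilities, *Theory Probab. Appl.* 16 (1971).

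[13] K. L. Clarkson, P. W. Shor, Applications of random sampling in computational geometry, II, *Discrete Comput. Geom.* 4 (1989).

[14] I. Bárány, D. G. Larman, Convex bodies, economic cap coverings, random polytopes, *Mathematika* 35 (1988).

[15] M. Pafis, Economic cap coverings for log-concave measures, arXiv:2611.29013.

[16] H. Bräker, T. Hsing, N. H. Bingham, On the Hausdorff distance between a convex set and an interior random convex hull, *Adv. Appl. Probab.* 30 (1998).

[17] B. Leroux, L. Rademacher, C. Schütt, E. M. Werner, Expected extremal area of facets of random polytopes, arXiv:2501.08614.

[18] L. Lovász, S. Vempala, The geometry of logconcave functions and sampling algorithms, *Random Structures Algorithms* 30 (2007).

[19] A. K. H. Kim, R. J. Samworth, Global rates of convergence in log-concave density estimation, *Ann. Statist.* 44 (2016).

[20] D. Haussler, Sphere packing numbers for subsets of the Boolean $n$-cube with bounded Vapnik–Chervonenkis dimension, *J. Combin. Theory Ser. A* 69 (1995).

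[21] I. Bárány, V. Vu, Central limit theorems for Gaussian polytopes, *Ann. Probab.* 35 (2007).
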